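\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The optimal order of overlapping spacings:\\
Gini's test is asymptotically minimax among all tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider goodness of fit tests based on Gini's mean squared difference of
overlapping $m$-spacings. Such tests are known to be optimal within certain families
of spacings tests, by criteria that do not determine $m$. We show that the Gini test
of a suitable order is asymptotically minimax, with the exact constant, among
\emph{all} tests. The alternatives are the densities at $L_1$ distance at least $\eps$
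from uniformity whose quadratic variation, or more generally whose squared Nikolskii
seminorm of smoothness $1/2$, is at most $V$. The optimal order is $m\sim2n\eps^2/V$,
and every asymptotically minimax test is equivalent to this test under the null
hypothesis. For rougher Nikolskii classes we find the minimax power in closed form and
attain it by weighted sums of Gini statistics. A data-driven choice of the order
attains the exact adaptive detection boundary.
\end{abstract}

\section{Introduction}
A goodness of fit test decides whether a sample is compatible with a specified
continuous distribution. After the probability integral transform, we observe
independent random variables $X_1,\dots,X_{n-1}$ with density $f$ and distribution
function $F$ on $[0,1]$, and we test $H_0:f=1$. Let $X_{1:n}\le\dots\le X_{n-1:n}$ be
the ordered sample, with $X_{0:n}=0$ and $X_{n:n}=1$. For $m\le n/2$ put $N=n-m+1$ and
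$h=m/n$. The overlapping $m$-spacings and their Gini mean squared difference are
\[
D_j=X_{j+m-1:n}-X_{j-1:n}\quad(1\le j\le N),\qquad
G_{m,n}=\frac{2}{N(N-1)}\sum_{i<j}(nD_i-nD_j)^2 .
\]
With a bar denoting an average, the standardized statistic is
\begin{equation}\label{S}
S_m=\frac{\sqrt{3n}\,(G_{m,n}-2m)}{4m^{3/2}}
=\frac{\sqrt3}{2h^{3/2}}\Big(\frac{n}{N-1}\sum_{j=1}^N(D_j-\bar D)^2-h\Big).
\end{equation}
The Gini test of order $m$ rejects when $S_m>z_\alpha=\Phi^{-1}(1-\alpha)$, where
$\Phi$ is the standard normal distribution function. It is a centred form of the test
of Greenwood (1946).

Sethuraman and Rao (1970) showed that Greenwood's statistic has the largest Pitman
efficacy among symmetric sums of simple spacings. Cressie (1979) and Kuo and Rao (1981)
treated overlapping spacings of fixed order. Among U-statistics of degree two,
$G_{m,n}$ was found to be best by Tung and Jammalamadaka (2012) for $m=1$, and by Singh
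and Misra (2021) for fixed $m$. Growing orders were studied by Hall (1986), Guttorp and
Lockhart (1989), Jammalamadaka, Zhou and Tiwari (1989) and Mirakhmedov (2025).

These optimality results compare spacings tests with one another. They also use
alternatives with a fixed direction, against which the efficacy increases with $m$. Two
questions therefore remain. Is a spacings test ever optimal when all tests may compete?
And which $m$ should be used? The second question is posed at the end of Singh and
Misra (2021).

We answer both questions in the minimax framework. For $0<\beta\le1$ and $V,\eps>0$,
let $\F(\beta,V,\eps)$ be the set of densities on $[0,1]$ such that
\[
\int_0^1|f-1|\ge\eps,\qquad
\omega_f(t):=\int_0^{1-t}\big(f(x+t)-f(x)\big)^2dx\le Vt^\beta\quad(0<t<1).
\]
The second condition defines a Nikolskii ball of smoothness $\beta/2$. Its members may
jump, vanish or be unbounded. For $\beta=1$ it contains every density whose quadratic
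variation $\sup\sum_i(f(x_{i+1})-f(x_i))^2$ is at most $V$. Define
\begin{equation}\label{bu}
b=\Big(\frac{2\eps^2}{V}\Big)^{1/\beta},\qquad
\kappa_\beta=\frac{2\beta^2}{(\beta+1)(2\beta+1)},\qquad
u_n=n\eps^2\sqrt{\kappa_\beta b}.
\end{equation}
Suppose that $u_n\to u\in(0,\infty)$, $b\to0$ and $nb/\log n\to\infty$. We prove that
the largest power that a level $\alpha$ test can guarantee over $\F(\beta,V,\eps)$
tends to $\Phi(u-z_\alpha)$. For $\beta=1$ this bound is attained by the unmodified
Gini test of order
\[
m\sim nb=\frac{2n\eps^2}{V}\sim\Big(\frac{12u^2n}{V^2}\Big)^{1/3},
\]
and essentially by no other test. For $\beta<1$ it is attained by a weighted sum of
Gini statistics. When $\beta$ or $V$ is unknown, the detection boundary moves to
$u_n=\sqrt{2\log\log n}$, and maximizing over the order attains it.

Minimax rates for such problems go back to Ingster (1993). Exact constants are known
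for classes defined through the coefficients of an orthogonal expansion (Ermakov 1990;
Ingster and Suslina 2003), and for discrete uniformity testing (Gupta and Price 2022;
Kipnis 2023). The closest results are due to Ermakov. Ermakov (2017) treats $L_2$
separation in Gaussian white noise, over a Besov ball $B^r_{2,\infty}$ defined by tail
sums of coefficients. Ermakov (2003) shows that kernel tests of the type of Bickel and
Rosenblatt (1973) are minimax when separation is measured through the same kernel. The
Gini test resembles such a test with a box kernel, but our alternatives are defined
without reference to a kernel or a basis. We know of no earlier exact minimax theorem
for a spacings test, or for the classes $\F(\beta,V,\eps)$. The $\log\log n$ price of
adaptation was found by Spokoiny (1996) and Ingster (2000). For its sharp form in
Gaussian sequence models, see Ingster and Suslina (2003) and Ji and Nussbaum (2017).

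The usual Taylor expansion of spacings is unavailable here, since the hardest densities
jump on the scale of one $m$-spacing. We replace it by a pathwise inequality that holds
over the whole class. For the converse, the usual prior with random signs on a fixed
grid is not hard enough. We shift the grid independently in many blocks, and this
recovers exactly the factor that distinguishes overlapping from disjoint windows.

Section 2 treats the null distribution, and Section 3 the behaviour under alternatives.
Section 4 contains the minimax theorem and the optimal order. Section 5 deals with the
data-driven choice of the order. Throughout, $C$ and $c$ are positive constants that
may change from line to line.

\section{Asymptotic null distribution}
Asymptotic normality of Greenwood-type statistics for $m=o(n)$ is known; see
Mirakhmedov (2025). We need an error bound and several orders at once, so we give a
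short proof. Let $Z_1,\dots,Z_n$ be independent standard exponential variables and
$\xi_i=Z_i-1$. Under $H_0$ we may take the simple spacings to be $Z_i/(n\bar Z)$. Put
\[
Q_m=\sqrt{\frac3{nm}}\sum_{i<j}\Big(1-\frac{j-i}{m}\Big)_+\xi_i\xi_j .
\]

\begin{lemma}\label{l1}
For $m\le n/2$ and $0<\delta<1$,
$P(|S_m-Q_m|>\delta)\le C\delta^{-1}(m^{-1/2}+h^{1/2})$.
\end{lemma}
\begin{proof}
Set $\xi_i=0$ for $i\notin[1,n]$ and $y_j=\xi_j+\dots+\xi_{j+m-1}$. Then
\[
\sum_{j\in\mathbb Z}y_j^2=m\sum_i\xi_i^2+2m\sqrt{nm/3}\;Q_m .
\]
The terms with $j\notin[1,N]$ have total mean $m(m-1)$, and the average $\bar y$ of
$y_1,\dots,y_N$ satisfies $\E N\bar y^2\le2m^2$. Hence
$H=(N-1)^{-1}\sum_{j=1}^N(y_j-\bar y)^2$ satisfies
\[
\E\big|(n-m)(H-m)-2m\sqrt{nm/3}\;Q_m\big|\le C(m\sqrt n+m^2).
\]
Since $G_{m,n}=2H/\bar Z^2$, we have
\[
\bar Z^2S_m=\frac{\sqrt{3n}}{2m^{3/2}}(H-m)-\frac{\sqrt{3n}}{2\sqrt m}(\bar Z^2-1).
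\]
Also $\E Q_m^2\le1$ and $\E(\bar Z^2-1)^2\le C/n$. It follows that
$\E[\bar Z^2|S_m-Q_m|]\le C(m^{-1/2}+h^{1/2})$. Now use Markov's inequality and
$P(\bar Z<1/2)\le4/n$.
\end{proof}

\begin{lemma}\label{l2}
Let $Q=\sum_{i<j}w(j-i)\xi_i\xi_j$ have variance one, where $w(d)=0$ for $d\ge m$ and
$m\le n/2$. Then $\sup_x|P(Q\le x)-\Phi(x)|\le C\sqrt{m/n}$.
\end{lemma}
\begin{proof}
Group the terms according to the block of $m$ consecutive indices that contains $j$.
The group sums $Y_k$ are centred and $1$-dependent. For such a sequence with total
variance one, the Kolmogorov distance to $\Phi$ is at most $C\sum_k\E|Y_k|^3$ (Chen and
Shao 2004, Theorem 2.6). Burkholder's inequality gives
$\|\sum d_i\|_3^2\le C\sum\|d_i\|_3^2$ for martingale differences. Applying it in $j$
and then in $i$ yields $\|Y_k\|_3^2\le Cm\sum_dw(d)^2$. Finally,
$1=\sum_d(n-d)w(d)^2\ge\frac n2\sum_dw(d)^2$, and there are at most $2n/m$ groups.
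\end{proof}

We now introduce weighted sums over the order. For $x\ge0$ let
$K_\beta(x)=(1-x^\beta)_+$, so that $\kappa_\beta=\int_0^1K_\beta^2$. For an integer
$J\ge1$ let $K_{\beta,J}$ be its piecewise linear interpolant at the points
$\tau_k=k/J$, and put $\kappa_{\beta,J}=\int_0^1K_{\beta,J}^2$. Since $K_\beta$ is
convex, $K_\beta\le K_{\beta,J}\le K_\beta+J^{-\beta}$. As in P\'olya (1949),
\begin{equation}\label{polya}
K_{\beta,J}(x)=\sum_{k=1}^Jp_k\Big(1-\frac x{\tau_k}\Big)_+,\qquad
p_k=k\{K_\beta(\tau_{k-1})-2K_\beta(\tau_k)+K_\beta(\tau_{k+1})\},
\end{equation}
where $p_k\ge0$ and $\sum_kp_k=1$. For real $M\ge1$ define
\[
S^{\beta,J}_M=\frac1{\sqrt{3\kappa_{\beta,J}}}\sum_{k=1}^Jp_k\sqrt{\tau_k}\;
S_{\lceil\tau_kM\rceil}.
\]
For $\beta=1$ this is the single statistic $S_{\lceil M\rceil}$, whatever $J$ is.

\begin{thm}\label{t1}
The following hold under $H_0$.
\begin{itemize}
\item[(i)] For fixed $\beta$ and $J$, and $1\le M\le n/3$,
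\[
\sup_x|P(S_M^{\beta,J}\le x)-\Phi(x)|\le C_{\beta,J}\,(1/M+M/n)^{1/4}.
\]
\item[(ii)] If $m,m'\to\infty$, $m'=o(n)$ and $m/m'\to\tau\in[0,1]$, then
$(S_m,S_{m'})$ converges in law to a standard bivariate normal vector with correlation
$\sqrt\tau\,(3-\tau)/2$.
\end{itemize}
\end{thm}
\begin{proof}
In (i) we may assume that $r=1/M+M/n$ is small. Replacing each $S_m$ by $Q_m$ gives a
quadratic form with coefficients
\[
w(d)=(\kappa_{\beta,J}nM)^{-1/2}\{K_{\beta,J}(d/M)+O(1/M)\}\quad\text{for }
d<\lceil M\rceil,
\]
and $w(d)=0$ otherwise. Its variance is $1+O(r)$. Apply Lemma \ref{l2}, and Lemma
\ref{l1} with $\delta=r^{1/4}$. For (ii), note that
\[
\operatorname{cov}(Q_m,Q_{m'})=\frac3{n\sqrt{mm'}}\sum_{d\ge1}(n-d)
\Big(1-\frac dm\Big)_+\Big(1-\frac d{m'}\Big)_+\to\frac{\sqrt\tau\,(3-\tau)}2,
\]
and apply both lemmas to linear combinations.
\end{proof}

\section{Asymptotic behaviour under sequences of alternatives}
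From now on $\beta$, $V$ and $\eps$ may depend on $n$, and $b$ and $u_n$ are given by
(\ref{bu}). We use the following assumption.
\begin{itemize}
\item[\textbf{A.}] $\beta$ and $u_n$ are bounded away from zero, $b\to0$,
$nb/\log n\to\infty$ and $u_n=O(b^{-1/8})$.
\end{itemize}
In this section \textbf{A} holds, $m/(nb)\to\theta\in(0,\infty)$, and $f=f_n$ is an
arbitrary sequence in $\F(\beta,V,\eps)$. It need not be close to the uniform density.
Put
\[
l=f-1,\qquad\sigma=nh^2\eps^2,\qquad\Delta=1-\frac{2\theta^\beta}{(\beta+1)(\beta+2)}.
\]
From (\ref{bu}) and \textbf{A},
\begin{equation}\label{scales}
Vh^\beta=(2\theta^\beta+o(1))\eps^2,\qquad\sigma\asymp u_nh^{3/2},\qquad
\eps^2=o(1/m).
\end{equation}

The variables $U_i=F(X_i)$ form a uniform sample. Let $T_j$ be its $m$-spacings and
$e_j=T_j-h$. Then $\E e_j=0$ and $\E e_j^2\le m/n^2$. We call
$I_j=(X_{j-1:n},X_{j+m-1:n}]$ the $j$th window, and define
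\[
R_j=D_j-T_j=-\int_{I_j}l,\qquad a_j=\int_{I_j}|l|,\qquad
W=\sum_{j=1}^NR_j^2,\qquad A=\sum_{j=1}^Na_j^2 .
\]
No point lies in more than $m$ windows, and every point of $(0,1]$ outside
$I_1\cup I_N$ lies in exactly $m$. Since $\int l=0$, with $a_*=a_1+a_N$ we get
\begin{equation}\label{cover}
\sum_ja_j\ge m(\eps-a_*),\qquad\Big|\sum_jR_j\Big|\le ma_* .
\end{equation}

Let $\eta=(\log n/m)^{1/4}$. Then $\eta\to0$, and for large $n$ we have
$\eta^2\ge2\eps$ and $\eta m\ge1$. Let $E_n$ be the event
\[
\big|U_{k:n}-U_{i:n}-(k-i)/n\big|\le\eta h\quad\text{whenever }0\le i<k\le n,\ k-i\le m.
\]
In the exponential representation, Bernstein's inequality shows that all sums of at
most $m$ consecutive $\xi_i$ have modulus at most $\eta m/4$, except with probability
$2n^2e^{-c\eta^2m}\to0$. Also $\bar Z-1=o_P(\eta)$. Hence $P(E_n)\to1$.

The next two lemmas are deterministic on $E_n$. Their error terms are uniform in the
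sample and in $f$.

\begin{lemma}\label{l3}
On $E_n$, $A\le9W+O(\sigma)$ and $W\ge\sigma\Delta-2\eps nh^2a_*-o(\sigma)$.
\end{lemma}
\begin{proof}
Let $P_j=\frac12\iint_{I_j\times I_j}(f(x)-f(y))^2\,dx\,dy$. Integrating the inequality
$|l(x)l(y)|-l(x)l(y)\le\frac12(l(x)-l(y))^2$ gives
\begin{equation}\label{key}
R_j^2\ge a_j^2-P_j .
\end{equation}
Call a window \emph{short} if $D_j\le4h$, \emph{long} otherwise, and \emph{light} if
$a_j\le\eta h$. On $E_n$ we have $T_j\le2h$, so light windows are short. A long window
satisfies
\begin{equation}\label{long}
R_j\ge D_j/2>2h,\qquad a_j\le D_j+T_j\le3R_j .
\end{equation}
A pair of points lies in at most $m$ windows. Therefore, by (\ref{scales}),
\[
\sum_{\rm short}P_j\le m\int_0^{4h}\omega_f(t)\,dt=O(\sigma).
\]
Together with (\ref{key}) and (\ref{long}), this proves the first assertion.

For light windows we need the exact constant. Suppose that $x<y$ lie in a common light
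window and that $[x,y)$ contains $r$ observations. Then $r<m$, and on $E_n$
\[
y-x\le F(y)-F(x)+\eta h\le\frac{r+1}n+2\eta h\le\frac rn+3\eta h .
\]
The number of windows containing both points is at most
$m-r\le n\{(1+3\eta)h-(y-x)\}$. Hence
\[
\sum_{\rm light}P_j\le n\int_0^1\big((1+3\eta)h-t\big)_+Vt^\beta\,dt
=\frac{nV\{(1+3\eta)h\}^{\beta+2}}{(\beta+1)(\beta+2)}=\sigma(1-\Delta)+o(\sigma).
\]
We now bound each $R_j^2$ from below:
\begin{align*}
R_j^2&\ge a_j^2-P_j\ge2\eps ha_j-\eps^2h^2-P_j&&\text{if $I_j$ is light},\\
R_j^2&\ge\eta(a_j^2-P_j)\ge2\eps ha_j-\eta P_j&&\text{if $I_j$ is short but not light},\\
R_j^2&\ge\tfrac23ha_j\ge2\eps ha_j&&\text{if $I_j$ is long}.
\end{align*}
The second line uses $R_j^2\ge\eta R_j^2$, $a_j>\eta h$ and $\eta^2\ge2\eps$. Summing
and using (\ref{cover}), we obtain
$W\ge2\eps nh^2(\eps-a_*)-\sigma-\sigma(1-\Delta)-o(\sigma)$, as required.
\end{proof}

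\begin{lemma}\label{l4}
On $E_n$, $nh^2a_*^2=o(A+\sigma)$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat $a_1$. Let $\mu(t)=t^{-1}\int_0^t|l|$. For
$h\le t\le t'\le\min(2t,1)$, Jensen's inequality gives
\[
|\mu(t)-\mu(t')|^2\le\frac1{tt'}\int_0^{t'}\!\!\int_0^{t'}(f(x)-f(y))^2\,dx\,dy
\le4Vt^{\beta-1}\le4Vh^{\beta-1}.
\]
Also $\mu(1)^2\le\int l^2=\int_0^1\omega_f\le Vh^{\beta-1}$. Doubling $t$ repeatedly
and using (\ref{scales}), we find
\[
\sup_{h\le t\le1}\mu(t)\le\Lambda:=C\eps h^{-1/2}\log(1/h).
\]
If $I_1$ is short, then $a_1\le4h\Lambda=o(\eps)$, so $nh^2a_1^2=o(\sigma)$. If $I_1$
is long, then $\Lambda\ge a_1/D_1\ge1/2$ by (\ref{long}). In that case
$nh^2\le4nh^2\Lambda^2=O(u_n\sqrt h\log^2(1/h))=o(1)$, so $nh^2a_1^2=o(A)$.
\end{proof}

It remains to control the interaction between the perturbations $R_j$ and the noise
$e_j$.

\begin{lemma}\label{l5}
$\sum_j(e_j-\bar e)(R_j-\bar R)=o_P(A+\sigma)$.
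\end{lemma}
\begin{proof}
We show that the sum is $O_P(h^{7/8}\sqrt A)$. This suffices, because
$h^{7/8}\sqrt A\le h^{1/8}(h^{3/2}+A)$ and $h^{3/2}=O(\sigma)$.

\emph{Centring.} We have $\sum_jT_j=m-\sum_{k<m}(U_{k:n}+1-U_{n-k:n})$, whose variance
is at most $4m^3/n^2$. Thus $\E N\bar e^2\le8h^3$. Since $N\bar R^2\le A$, we get
$N\bar e\bar R=O_P(h^{3/2}\sqrt A)$. We are left with
\[
\sum_je_jR_j=-\int_0^1l(x)\sum_je_j\one\{x\in I_j\}\,dx .
\]
Split this integral over $\mathcal I=\{x:h^{3/4}\le F(x)\le1-h^{3/4}\}$ and its
complement $\mathcal O$.

\emph{The ends.} Let $k_0=\lceil2h^{-1/4}\rceil$. On $E_n$ every $T_j$ is at least
$h/2$. So $\mathcal O\setminus\{0\}$ is covered by $2k_0$ windows, and it meets $I_j$
only if $j\le k_0m$ or $j>N-k_0m$. The sum of $e_j^2$ over these indices has mean at
most $2k_0h^2=O(h^{7/4})$. By the Cauchy--Schwarz inequality, the integral over
$\mathcal O$ is $O_P(h^{7/8}\sqrt A)$. Moreover, on $E_n$,
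\begin{equation}\label{mass}
h\Big|\int_{\mathcal I}l\Big|=h\Big|\int_{\mathcal O}l\Big|
\le h\sqrt{2k_0A}=O(h^{7/8}\sqrt A).
\end{equation}

\emph{The interior.} Write $\#I$ for the number of $U_1,\dots,U_{n-1}$ in an interval
$I$. For $h^{3/4}\le v\le1-h^{3/4}$ define
\[
Y(v)=\int_0^{2h}\big\{(m-\#(v,v+t])_++(m-\#[v-t,v))_+\big\}\,dt-mh .
\]
On $E_n$, if $v$ is not a sample point, the integral is the sum of the distances from
$v$ to the $m$ nearest $U_i$ on each side. This is the total length of the $m$ uniform
$m$-spacings that contain $v$. Almost surely no $U_i$ is one of the countably many
levels at which $F$ is flat. Hence, on $E_n$, we have
$\sum_je_j\one\{x\in I_j\}=Y(F(x))$ for almost every $x\in\mathcal I$. It is therefore
enough to bound $\Xi=\int_{\mathcal I}l(x)Y(F(x))\,dx$.

The mean of $Y(v)$ does not depend on $v$. If $B_t$ is binomial with parameters $n-1$
and $t$, then $\int_0^1P(B_t=k)\,dt=1/n$. Consequently
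\[
\E Y(v)=\frac{m(m+1)}n-mh-2\int_{2h}^1\E(m-B_t)_+\,dt=h+O(me^{-cm})=O(h).
\]
So (\ref{mass}) bounds $\E\Xi$ as required.

For the variance, let $g(v)=\int_{\mathcal I}|l(x)|\one\{|F(x)-v|\le2h\}\,dx$. Moving
one $U_i$ from $v$ to $v'$ changes $\Xi$ by at most $2h\{g(v)+g(v')\}$. The inequality
of Efron and Stein (1981) bounds the variance by half the sum of the mean squared
changes when each $U_i$ in turn is resampled. Thus
\[
\operatorname{var}\Xi\le8nh^2\int_0^1g^2 .
\]
We compare this nonrandom bound with $A$. Fix a residue $r$ modulo $m$. On $E_n$ the
windows with $j\equiv r$ are disjoint and cover $\mathcal I$, and their images $F(I_j)$
have lengths in $[h/2,2h]$. At most $10$ of these images are within $2h$ of a given $v$.
Therefore
\[
g(v)^2\le10\sum_{j\equiv r}a_j^2\,\one\{\operatorname{dist}(v,F(I_j))\le2h\}.
\]
Integrating over $v$ and summing over $r$ gives $m\int g^2\le60hA$, that is,
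$n\int g^2\le60A$ on $E_n$. Chebyshev's inequality now yields
$\Xi-\E\Xi=O_P(h\sqrt A)$.
\end{proof}

We write $S_m(X)$ and $S_m(U)$ for the statistic computed from the two samples. The
second has the null distribution. Lemmas \ref{l3}--\ref{l5} lead to the following
comparison.

\begin{thm}\label{t2}
Let \textbf{A} hold and $m/(nb)\to\theta\in(0,\infty)$. Under every sequence
$f_n\in\F(\beta,V,\eps)$,
\[
S_m(X)\ge S_m(U)+\frac{\sqrt3}2\,n\eps^2\sqrt h\,\{\Delta-o_P(1)\}.
\]
More generally, if $\beta'\in(0,1]$ and $J$ are fixed and $M/(nb)\to\theta$, then
\begin{equation}\label{shift}
S_M^{\beta',J}(X)\ge S_M^{\beta',J}(U)+u_n\{\varrho-o_P(1)\},
\end{equation}
where
\[
\varrho=\sqrt{\frac{\theta}{\kappa_{\beta',J}\,\kappa_\beta}}
\int_0^1K_{\beta',J}(x)\{1-(\theta x)^\beta\}\,dx .
\]
\end{thm}
\begin{proof}
Since $D_j=T_j+R_j$,
\[
\sum_j(D_j-\bar D)^2-\sum_j(T_j-\bar T)^2
=W-N\bar R^2+2\sum_j(e_j-\bar e)(R_j-\bar R).
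\]
By (\ref{cover}), $N\bar R^2\le2nh^2a_*^2$. The three lemmas therefore show that the
right side is $W+o_P(W+\sigma)$. On $E_n$ we also have
$\eps nh^2a_*=(\sigma\,nh^2a_*^2)^{1/2}=o(W+\sigma)$. As $\Delta$ is bounded, Lemma
\ref{l3} gives $W\ge\sigma(\Delta-o(1))$. So the right side is at least
$\sigma(\Delta-o_P(1))$, and the first assertion follows from (\ref{S}).

Apply the first assertion to the order $\lceil\tau_kM\rceil$, for which $\theta$ is
replaced by $\tau_k\theta$. After multiplication by $\sqrt{\tau_k}$, the shift is
\[
\sqrt3\,n\eps^2\sqrt{\theta b}\int_0^1\Big(1-\frac x{\tau_k}\Big)_+
\{1-(\theta x)^\beta\}\,dx-o_P(u_n).
\]
Summing with the weights in (\ref{polya}) for $\beta'$ gives (\ref{shift}).
\end{proof}

\section{Asymptotically minimax test}
We now construct a prior against which no test can do better. Assume \textbf{A}. For
this construction put
\[
J=\lceil\log(1/b)\rceil,\qquad B=\lceil b^{-3/4}\rceil,\qquad
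\eps'=(1+1/J)\,\eps,\qquad b'=(1+1/J)^{4/\beta}\,b .
\]
Divide $[0,1]$ into $B$ equal blocks. Independently in each block, choose $k$ with the
probability $p_k$ of (\ref{polya}), lay down a grid of mesh $\tau_kb'$ with a uniform
random shift, and give its cells independent fair signs. Within a block this is a
mixture of classical random binary waveforms. The resulting function
$s:[0,1]\to\{-1,1\}$ satisfies
\begin{equation}\label{cov}
\E s(x)s(y)=K_{\beta,J}(|x-y|/b')
\end{equation}
for $x,y$ in the same block, and $\E s(x)s(y)=0$ otherwise. With $\bar s=\int_0^1s$,
define the random density $f_s=(1+\eps's)/(1+\eps'\bar s)$.

\begin{lemma}\label{l6}
$P\big(f_s\in\F(\beta,V,\eps)\big)\to1$.
\end{lemma}
\begin{proof}
By (\ref{cov}), $\E\bar s^2\le2b'$, so $\bar s=o_P(1/J)$. Hence
$\int|f_s-1|=\eps'(1-\bar s^2)/(1+\eps'\bar s)$ is at least $\eps$ with probability
tending to one. Next, $\omega_{f_s}=\eps'^2\omega_s/(1+\eps'\bar s)^2$ and
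$V=2\eps^2/b^\beta$. So it suffices to show that, with probability tending to one,
\begin{equation}\label{mod}
\omega_s(b'x)\le2(1+1/J)\,x^\beta\quad\text{for all }0<x<1/b' .
\end{equation}
For $x\ge2^{1/\beta}$ this holds because $\omega_s\le4$.

Let $\nu_i$ be the number of sign changes inside block $i$. These counts are
independent, $\nu_i+1\le CJ/(Bb)$, and $\E\sum_i\nu_i=\sum_kp_k/(2\tau_kb')$. Hence
\begin{equation}\label{jumps}
4b'\Big(\sum_i\nu_i+B\Big)=2\sum_k\frac{p_k}{\tau_k}+O_P(JB^{-1/2}+Bb)
=2\sum_k\frac{p_k}{\tau_k}+O_P(b^{1/4}).
\end{equation}
We always have $\omega_s(t)\le4t(\sum_i\nu_i+B)$. For $x\le1/J$ we also have
$x\sum_kp_k/\tau_k=1-K_{\beta,J}(x)\le x^\beta$. This proves (\ref{mod}) for $x\le1/J$.

For the remaining range, let $\omega_i(t)$ be the part of $\omega_s(t)$ that comes from
pairs of points both in block $i$. Then $\omega_s(t)\le\sum_i\omega_i(t)+4Bt$, and by
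(\ref{cov})
\[
\sum_i\E\omega_i(b'x)\le2\{1-K_{\beta,J}(x)\}\le2x^\beta .
\]
The functions $\omega_i$ are independent, vanish at $0$, and are Lipschitz with
constant $4(\nu_i+1)$. Writing them as integrals of their derivatives gives
\[
\E\sup_{t\le2^{1/\beta}b'}\Big|\sum_i\{\omega_i(t)-\E\omega_i(t)\}\Big|
\le2^{1/\beta}b'\sqrt B\,\frac{CJ}{Bb}=O(b^{1/4}).
\]
So $\omega_s(b'x)\le2x^\beta+O_P(b^{1/4})$ uniformly for $1/J\le x\le2^{1/\beta}$. In
this range $x^\beta\ge1/J$, and $b^{1/4}=o(J^{-2})$. This proves (\ref{mod}).
\end{proof}

The likelihood ratio is simplest under Poisson sampling. Let $n'=n+n^{9/10}$. Let $P_0$
be the law of a Poisson process on $[0,1]$ with intensity $n'$. Let $P_1$ be the mixture
over $s$ of Poisson processes with intensity $n'(1+\eps's)$, and put $L=dP_1/dP_0$.

Given a test $\phi$ based on $n-1$ observations, let $\tilde\phi$ apply it to $n-1$
points drawn without replacement from the process, and accept if there are too few
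points. Under \textbf{A} we have $\eps^2=O(b^{-5/8}/n)=O(n^{-3/8})$. So there are enough
points with probability tending to one, uniformly in $s$. Given $s$ and the number of
points, the points are independent with density $f_s$. By Lemma \ref{l6},
\begin{equation}\label{transfer}
\E_{P_0}\tilde\phi=\E_{H_0}\phi+o(1),\qquad
\E_{P_1}\tilde\phi\ge\inf_{f\in\F(\beta,V,\eps)}\E_f\phi-o(1).
\end{equation}

\begin{lemma}\label{l7}
\begin{itemize}
\item[(i)] If $u_n\to u<\infty$, then under $P_0$ the law of $\log L$ converges to
$\mathcal N(-u^2/2,u^2)$.
\item[(ii)] If $u_n\to\infty$, then $P_1(\log L>(1+\delta)u_n^2/2)\to0$ for every
$\delta\in(0,1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $L=\prod_{i=1}^B(1+y_i)$, where $1+y_i$ is the likelihood ratio of block $i$.
Under $P_0$ the $y_i$ are independent, identically distributed and centred. Let
$s_1,s_2,\dots$ be independent copies of $s$. The exponential formula for Poisson
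processes gives, for $p=2,3,4$,
\[
\E_{P_0}(1+y_1)^p=\E e^{\Gamma_p},\qquad
\Gamma_p=\sum_{\substack{\mathcal K\subset\{1,\dots,p\}\\|\mathcal K|\ge2}}
n'\eps'^{\,|\mathcal K|}\int_0^{1/B}\prod_{k\in\mathcal K}s_k(x)\,dx .
\]
By sign symmetry, the summands are centred and uncorrelated. By (\ref{cov}) and
$Bb\to0$, each summand with $|\mathcal K|=2$ has variance
\[
n'^2\eps'^4\int_0^{1/B}\!\!\int_0^{1/B}K_{\beta,J}(|x-y|/b')^2\,dx\,dy
\sim\frac{2n^2\eps^4b\kappa_\beta}{B}=2\chi,\qquad\chi:=\frac{u_n^2}B .
\]
The other summands have variance $O(\eps^2\chi)$. Moreover
$|\Gamma_p|\le Cn\eps^2/B=O(u_nb^{1/4})=o(1)$. Expanding the exponential gives
$\E_{P_0}(1+y_1)^p=1+\binom p2\chi+o(\chi)$. It follows that
\[
\E_{P_0}y_1^2=\chi+o(\chi),\qquad\E_{P_0}y_1^4=(6-12+6)\chi+o(\chi)=o(\chi),
\]
and hence $\E_{P_0}|y_1|^3=o(\chi)$.

In case (i), Lyapunov's theorem shows that $\sum y_i$ is asymptotically
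$\mathcal N(0,u^2)$. Also $\sum y_i^2\to u^2$ and $\max|y_i|\to0$ in probability.
Expanding $\log(1+y_i)$ proves (i).

In case (ii), let $a=\delta/2$. For $y\ge-1$ we have
$(1+y)^{1+a}\le1+(1+a)y+a(1+a)y^2/2+C|y|^3$. Therefore
\[
\E_{P_1}L^a=\E_{P_0}L^{1+a}\le\exp\{(1+o(1))\,a(1+a)u_n^2/2\}.
\]
Markov's inequality bounds the probability in (ii) by $\exp\{-(a^2+o(1))u_n^2/2\}$.
\end{proof}

We can now state the main result. Tests are arbitrary measurable functions of the whole
sample with values in $[0,1]$. A sequence of tests has asymptotic level $\alpha$ if
$\limsup\E_{H_0}\phi_n\le\alpha$.

\begin{thm}\label{t3}
Fix $\alpha\in(0,1)$ and $\beta\in(0,1]$. Suppose that $u_n\to u\in(0,\infty)$,
$b\to0$ and $nb/\log n\to\infty$.
\begin{itemize}
\item[(i)] Every sequence of tests of asymptotic level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{f\in\F(\beta,V,\eps)}\E_f\phi_n\le\Phi(u-z_\alpha).
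\]
We call the sequence asymptotically minimax if the infimum converges to this bound.
\item[(ii)] For $\beta=1$, the Gini test of any order $m\sim nb$ is asymptotically
minimax. For $\beta<1$, the test that rejects when $S^{\beta,J_n}_{nb}>z_\alpha$ is
asymptotically minimax, provided that $J_n\to\infty$ slowly enough.
\item[(iii)] Any two asymptotically minimax sequences satisfy
$\E_{H_0}|\phi_n-\psi_n|\to0$.
\end{itemize}
\end{thm}
\begin{proof}
Let $c_\alpha=\exp(uz_\alpha-u^2/2)$ and $\phi^*=\one\{L>c_\alpha\}$. By Lemma
\ref{l7}(i) and Le Cam's third lemma, $\E_{P_0}\phi^*\to\alpha$ and
$\E_{P_1}\phi^*\to\Phi(u-z_\alpha)$. The Neyman--Pearson identity and (\ref{transfer})
give
\begin{align*}
\E_{P_0}\big[|\phi^*-\tilde\phi_n|\,|L-c_\alpha|\big]
&=\E_{P_1}(\phi^*-\tilde\phi_n)-c_\alpha\E_{P_0}(\phi^*-\tilde\phi_n)\\
&\le\Phi(u-z_\alpha)-\inf_{f\in\F(\beta,V,\eps)}\E_f\phi_n+o(1).
\end{align*}
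The left side is nonnegative, which proves (i).

If $\phi_n$ is asymptotically minimax, the left side tends to zero. The limit law of
$L$ has no atom at $c_\alpha$, so $\E_{P_0}|\phi^*-\tilde\phi_n|\to0$. The same holds
for $\psi_n$, applied to the same selected points. This proves (iii).

For (ii), fix $J$ and let $M\sim nb$. By Theorem \ref{t1}, the test based on
$S_M^{\beta,J}$ has size tending to $\alpha$. Apply (\ref{shift}) with $\theta=1$ and
$\beta'=\beta$, along densities at which the power is within $1/n$ of its infimum. The
lower limit of that infimum is then at least $\Phi(u\varrho_J-z_\alpha)$, where
\[
\varrho_J=\frac{\int_0^1K_{\beta,J}K_\beta}{\sqrt{\kappa_{\beta,J}\,\kappa_\beta}} .
\]
If $\beta=1$, then $\varrho_J=1$. If $\beta<1$, then $\varrho_J\to1$ as $J\to\infty$,
and a diagonal argument completes the proof.
\end{proof}

The uniqueness statement determines the order.

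\begin{cor}\label{c1}
In the setting of Theorem \ref{t3} with $\beta=1$, let $m\to\infty$ and $m=o(n)$. The
Gini test of order $m$ is asymptotically minimax if and only if $m\sim2n\eps^2/V$.
\end{cor}
\begin{proof}
Sufficiency is Theorem \ref{t3}(ii). Put $m^*=\lceil nb\rceil$. If $m/m^*\not\to1$,
then along a subsequence $\min(m,m^*)/\max(m,m^*)\to\tau<1$. By Theorem \ref{t1}(ii),
the limiting null correlation of $S_m$ and $S_{m^*}$ is $\sqrt\tau(3-\tau)/2<1$. The two
tests then disagree with positive limiting probability. By Theorem \ref{t3}(iii), the
test of order $m$ is not asymptotically minimax.
\end{proof}

\noindent\textbf{Remark 1.} For $\beta=1$, Theorem \ref{t3} and Corollary \ref{c1} also
hold when the condition on $\omega_f$ is replaced by the requirement that $f$ have
quadratic variation at most $V$. This class is smaller, because
$\omega_f(t)=\int_0^t\sum_k\{f(x+(k+1)t)-f(x+kt)\}^2dx\le Vt$. It still carries the
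prior: the quadratic variation of $s$ is at most $4(\sum_i\nu_i+B)$, which is controlled
by (\ref{jumps}). Quadratic variation is invariant under monotone changes of variable.
For a general null distribution $F_0$, the alternatives are thus described by the total
variation distance to $F_0$ and the quadratic variation of $dF/dF_0$.

\medskip\noindent\textbf{Remark 2.} Every sequence of orders with $m/\log n\to\infty$
and $m=o(n)$ is optimal for some class. Indeed, take $\beta=1$,
$\eps^2=u\sqrt{3/(nm)}$ and $V=2n\eps^2/m$.

\medskip\noindent\textbf{Remark 3.} A single Gini statistic remains nearly optimal for
$\beta<1$. In (\ref{shift}) take $\beta'=1$ and
$\theta^\beta=(\beta+1)(\beta+2)/(4\beta+2)$. The Gini test of order $m\sim\theta nb$
then guarantees the limiting power $\Phi(\varrho u-z_\alpha)$, where
$\varrho^2=3\theta(\beta+1)/(4\beta+2)$. For example, $\varrho\approx0.994$ at
$\beta=1/2$.

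\section{Data-driven choice of the order}
The optimal order depends on $\beta$ and $V$, which are usually unknown. For an integer
$J\ge1$ define
\[
\mathcal M_J=\{e^{k/J}:k\in\mathbb N\}\cap[\log^8n,\ n/\log^8n],\qquad
S^*_J=\max_{M\in\mathcal M_J}\ \max_{\beta'\in\{1/J,2/J,\dots,1\}}S_M^{\beta',J}.
\]
We reject $H_0$ when $S_J^*>t_n=\sqrt{2\log\log n}$.

To describe the alternatives, fix $V_0>0$ and let $V=V_0n^\gamma$. Let $(\beta,\gamma)$
range over a rectangle $\Theta=[\beta_1,\beta_2]\times[\gamma_1,\gamma_2]$ on which
$0<\beta\le1$ and $-1<\gamma<\beta-1/2$. The rectangle may be a segment, but not a single
point. One example is a fixed $V$ with unknown $\beta\in[\beta_1,1]$, where
$1/2<\beta_1<1$. Another is $\beta=1$ with $V$ of unknown order of magnitude. Let
$\mathcal G_n(u)$ be the union over $\Theta$ of the classes $\F(\beta,V,\eps)$, where
$\eps$ is chosen in each class to make $u_n=u$. By (\ref{bu}), for $u\asymp t_n$,
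\begin{equation}\label{bexp}
b=\Big(\frac{2u}{nV\sqrt{\kappa_\beta}}\Big)^{2/(2\beta+1)}
=n^{-2(1+\gamma)/(2\beta+1)+o(1)} .
\end{equation}
So \textbf{A} holds along every sequence in $\Theta$.

\begin{thm}\label{t4}
Let $0<\delta<1$.
\begin{itemize}
\item[(i)] For every sufficiently large fixed $J$,
\[
P_{H_0}(S_J^*>t_n)\to0,\qquad
\inf_{f\in\mathcal G_n((1+\delta)t_n)}P_f(S_J^*>t_n)\to1 .
\]
\item[(ii)] Every sequence of tests satisfies
\[
\inf_{f\in\mathcal G_n((1-\delta)t_n)}\E_f\phi_n\le\E_{H_0}\phi_n+o(1).
\]
\end{itemize}
\end{thm}
\begin{proof}
(i) The maximum involves at most $J^2\log n$ statistics. By Theorem \ref{t1}(i), each
exceeds $t_n$ with null probability at most $1/(t_n\log n)+C_J/\log^2n$. Hence the size
tends to zero.

Take any sequence of alternatives in $\mathcal G_n((1+\delta)t_n)$, with its parameters
$\beta$ and $b$. Choose grid values with $|\beta'-\beta|\le1/J$ and
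$e^{-1/J}\le M/(nb)\le1$. Passing to subsequences, we may assume that $\beta'$ is
constant and that $M/(nb)\to\theta$. As $J\to\infty$, the quantity $\varrho$ in
(\ref{shift}) tends to one, uniformly over these choices and over
$\beta\in[\beta_1,1]$. For large $J$ we thus have $(1+\delta)\varrho\ge1+\delta/2$.
Since $S_M^{\beta',J}(U)=O_P(1)$, it follows that $S_J^*\ge(1+\delta/2-o_P(1))\,t_n$.

(ii) We use the method of truncated second moments, as in Ingster and Suslina (2003).
Let $u=(1-\delta)t_n$. The bandwidth $b$ is continuous on $\Theta$, and the exponent in
(\ref{bexp}) is not constant. So we can choose $q\ge c\log n/\log\log n$ points of
$\Theta$ whose bandwidths satisfy $b_{i+1}=b_i/\log n$. Let $s_i$, $\eps_i'$, $b_i'$ and
$L_i$ be the corresponding objects of Section 4, with the $s_i$ independent. The null
law $P_0$ is common to all of them. Lemmas \ref{l6} and \ref{l7} hold along every
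sequence in $\Theta$, and hence uniformly in $i$.

Put $H=(\log n)^{1-\delta}$ and $\hat L_i=L_i\one\{L_i\le H\}$. Since
$(1+\delta)u^2/2\le\log H$, Lemma \ref{l7}(ii) gives $\E_{P_0}\hat L_i\to1$ uniformly in
$i$. Also $\E_{P_0}\hat L_i^2\le H=o(q)$. For $i<j$, the exponential formula gives
\[
\E_{P_0}L_iL_j=\E\exp\Big(n'\eps_i'\eps_j'\int_0^1s_is_j\Big).
\]
Condition on $s_i$ and on the cells of $s_j$, whose squared lengths sum to at most
$b_j'$. Averaging over the signs of $s_j$ and using $\cosh x\le e^{x^2/2}$, we obtain
\[
\E_{P_0}L_iL_j\le\exp\big(n'^2\eps_i'^2\eps_j'^2b_j'/2\big)
\le\exp\big(Cu^2\sqrt{b_j/b_i}\big)=1+o(1).
\]
Thus $q^{-1}\sum_i\hat L_i$ has mean $1-o(1)$ and second moment at most $1+o(1)$. It
follows that $\E_{P_0}|q^{-1}\sum_iL_i-1|\to0$. Averaging (\ref{transfer}) over $i$
proves (ii).
\end{proof}

If $J$ tends to infinity slowly enough, one test satisfies (i) for every $\delta$. When
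$\beta_1=\beta_2=1$, the proof uses only $\beta'=1$. The procedure is then to choose the
order $\hat m$ that maximizes $S_m$ over a geometric grid, and to reject when
$S_{\hat m}>\sqrt{2\log\log n}$.

\section{Conclusion}
Against densities of bounded quadratic variation, and against the larger Nikolskii class
of smoothness $1/2$, the Gini test based on overlapping spacings is asymptotically
minimax among all tests. No other function of the sample improves its guaranteed
limiting power, and any test that matches it is equivalent to it under the null
hypothesis. The optimal order is $m\sim2n\eps^2/V$, which grows like $n^{1/3}$ for a
fixed class. Weighted sums of Gini statistics are minimax for rougher classes, and the
order can be chosen from the data at the smallest possible cost.

The results are asymptotic and require the optimal order to grow faster than $\log n$.
For fixed $V$ this means $\beta>1/2$. For fixed $V$ and $\beta\le1/2$ the quantity $nb$
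stays bounded, and that case is not covered here.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of
density function estimates. \emph{Ann. Statist.} 1, 1071--1095.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence.
\emph{Ann. Probab.} 32, 1985--2028.

Cressie, N. (1979). An optimal statistic based on higher order gaps. \emph{Biometrika}
66, 619--627.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.}
9, 586--596.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise.
\emph{Theory Probab. Appl.} 35, 667--679.

Ermakov, M. S. (2003). On asymptotic minimaxity of kernel-based tests. \emph{ESAIM
Probab. Stat.} 7, 279--312.

Ermakov, M. S. (2017). On asymptotically minimax nonparametric detection of signal in
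Gaussian white noise. arXiv:1705.07408.

Greenwood, M. (1946). The statistical study of infectious diseases. \emph{J. Roy.
Statist. Soc.} 109, 85--110.

Gupta, S. and Price, E. (2022). Sharp constants in uniformity testing via the Huber
statistic. \emph{Proc. Mach. Learn. Res.} 178.

Guttorp, P. and Lockhart, R. A. (1989). On the asymptotic distribution of quadratic
forms in uniform order statistics. \emph{Ann. Statist.} 17, 433--449.

Hall, P. (1986). On powerful distributional tests based on sample spacings. \emph{J.
Multivariate Anal.} 19, 201--224.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric
alternatives, I--III. \emph{Math. Methods Statist.} 2.

Ingster, Yu. I. (2000). Adaptive chi-square tests. \emph{J. Math. Sci.} 99, 1110--1119.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing
under Gaussian Models}. Lecture Notes in Statistics 169, Springer.

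Jammalamadaka, S. R., Zhou, X. and Tiwari, R. C. (1989). Asymptotic efficiencies of
spacings tests for goodness of fit. \emph{Metrika} 36, 355--377.

Ji, P. and Nussbaum, M. (2017). Sharp minimax adaptation over Sobolev ellipsoids in
nonparametric testing. \emph{Electron. J. Stat.} 11, 4515--4562.

Kipnis, A. (2023). The minimax risk in testing uniformity over large alphabets under
missing-ball alternatives. arXiv:2305.18111.

Kuo, M. and Rao, J. S. (1981). Limit theory and efficiencies for tests based on higher
order spacings. In \emph{Statistics: Applications and New Directions}, Indian
Statistical Institute.

Mirakhmedov, S. M. (2025). Asymptotic properties of goodness of fit tests based on
higher order overlapping spacings. arXiv:2508.18965.

P\'olya, G. (1949). Remarks on characteristic functions. In \emph{Proc. Berkeley Symp.
Math. Statist. Probab.}, 115--123.

Sethuraman, J. and Rao, J. S. (1970). Pitman efficiencies of tests based on spacings. In
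\emph{Nonparametric Techniques in Statistical Inference}, Cambridge University Press.

Singh, R. and Misra, N. (2021). U-statistic based on overlapping sample spacings.
arXiv:2110.10737.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.}
24, 2477--2498.

Tung, D. D. and Jammalamadaka, S. R. (2012). U-statistics based on spacings. \emph{J.
Statist. Plann. Inference} 142, 673--684.

\endgroup
\end{document}
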